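# A Short Proof of the Learning Rate for Generalized K-Norm Regularization, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Nie stated a learning rate for projected least squares regression with the penalty $\lambda\|f\|_K^p$, $p>0$. They assume bounded outputs, a covering exponent $0<s<2$, and a source condition of order $r>0$. We give an elementary proof in which one Gaussian integral replaces the uniform concentration inequality. It yields their theorem as stated whenever $r\ge p(2-s)/(4(p+s))$. For smaller $r$ it yields the same bound once the sample size exceeds a threshold depending on the confidence level and the distribution. In that range, a counterexample shows that the statement without a threshold is false.

## 1. Introduction

Let $X$ be a compact metric space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. The generalization error and the empirical error of a function $f$ are

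$$\mathscr E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

The regression function $f_\rho(x)=\mathbb E(y\mid x)$ satisfies $\mathscr E(f)-\mathscr E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

Fix a Mercer kernel $K$ on $X$ and put $\kappa=\sup_xK(x,x)$. Its reproducing kernel Hilbert space $\mathscr H_K$ is separable, and $\|f\|_\infty^2\le\kappa\|f\|_K^2$; see [1] for this background. For $p,\lambda>0$ we study

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_K}\left\{\mathscr E_{\mathbf z}(f)+\lambda\|f\|_K^p\right\}.\tag{1}$$

A minimizer exists, since the problem reduces to the span of the functions $K_{x_i}=K(x_i,\cdot)$. Our results apply to every minimizer.

Wang and Nie [2, Theorem 4] stated a learning rate for (1). The difficult step is a bound on the sample error that is uniform over the hypothesis space, and they import it from [3]. Steinwart, Hush, and Scovel [4] had earlier treated $p\ge1$. Both analyses rest on Talagrand's inequality and on entropy estimates for localized Rademacher averages.

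We prove the uniform bound directly, from the parallelogram law, a comparison of volumes, and a finite-dimensional Gaussian integral. No symmetrization, chaining, peeling, or operator concentration is used, and the only tail bound needed is Markov's inequality. Integrating an exponential inequality against a Gaussian is the classical method of mixtures [5], and Gaussian perturbation of a predictor is familiar from PAC-Bayesian analysis [6, 7]. Our contribution is to apply these ideas to the projected estimator through the midpoint inequality (12).

The theorem of [2] also needs a correction, because it is false for small $r$. We prove it unchanged for exactly those exponents $(p,r,s)$ for which it is true. For all other exponents we prove it for sufficiently large samples.

## 2. Main Result

The three assumptions are those of [2]. The first is that, for some $M>0$,

$$|y|\le M\quad\text{almost surely}.\tag{2}$$

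The second limits the capacity of the unit ball $B_1$ of $\mathscr H_K$.

**Definition 1.** Equip $\mathbb R^n$ with the metric $d_2(\mathbf a,\mathbf b)=(\frac1n\sum_i|a_i-b_i|^2)^{1/2}$. For $u_1,\dots,u_n\in X$, take the least number of closed $\varepsilon$-balls covering $\{(f(u_i))_{i=1}^n:f\in B_1\}$. Its supremum over $n$ and $u_1,\dots,u_n$ is denoted by $\mathscr N_2(B_1,\varepsilon)$.

We assume that, for some $0<s<2$ and $c_s>0$,

$$\log\mathscr N_2(B_1,\varepsilon)\le c_s\varepsilon^{-s}\qquad\text{for all }\varepsilon>0.\tag{3}$$

The third assumption involves the integral operator $L_Kg=\int K_x\,g(x)\,d\rho_X(x)$. For some $r>0$,

$$f_\rho=L_K^rg_\rho\quad\text{with}\quad A:=\|g_\rho\|_\rho<\infty.\tag{4}$$

Write $\pi(f)=\max\{-M,\min\{f,M\}\}$ for the projection, and set

$$\xi=\begin{cases}1,&r>\frac12,\\[1mm] \dfrac{4r}{4r+(1-2r)p},&r\le\frac12,\end{cases}\qquad \theta=\frac{2p\xi}{2s+(s+2)p\xi},\qquad r_0=\frac{p(2-s)}{4(p+s)}.$$

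Then $\theta<1$ and $r_0<1/2$. For $r\le1/2$ we have $1/\theta=1+s/p+s/(4r)$. Hence $r\ge r_0$ if and only if $\theta\le2r$.

**Theorem 2.** *Assume (2), (3), and (4). Let $p>0$, $0<\delta<1/2$, and $\lambda=m^{-\theta/\xi}$. There is a constant $C$, depending only on $p,r,s,M,\kappa,c_s,A$, such that*

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\,m^{-\theta}\log\frac2\delta\tag{5}$$

*holds with confidence $1-\delta$ in each of the following cases:*

*(a) $r\ge r_0$ and $m\ge1$;*

*(b) $r<r_0$ and $m\ge m_0$, where $m_0$ depends on $\delta,\rho,K$ and the parameters above.*

The rate, the choice of $\lambda$, and the quantities entering $C$ are the same as in [2]. There, (5) is asserted for all $m$ and $\delta$ also when $r<r_0$. The next theorem shows that this cannot hold.

**Theorem 3.** *Let $p>0$, $0<s<2$, and $0<r<r_0$. There are $X$, $K$, and $\rho$ satisfying (2), (3), and (4) for which no constant $C$ makes (5) hold with confidence $1-\delta$ for all $m\ge1$ and $0<\delta<1/2$. This is so for every choice of $\lambda>0$, even one depending on $m$, $\delta$, and the sample.*

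Theorem 2 is proved in Sections 3–6. Theorem 3, which that proof does not use, is proved in Section 7.

We assume from now on that $r\le1/2$. If $r>1/2$, then (4) also holds with exponent $1/2$ and the function $L_K^{r-1/2}g_\rho$, whose norm is at most $\kappa^{r-1/2}A$. This replacement does not change $\xi$, $\theta$, or $\lambda$.

## 3. Error Decomposition

Put $\mathscr R(f)=\|f-f_\rho\|_\rho^2$ and $\mathscr R_{\mathbf z}(f)=\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho)$. For a number $t>0$ and a nonrandom function $f_\lambda\in\mathscr H_K$, both chosen below, define

$$F(f)=\tfrac14\mathscr R(\pi(f))-\mathscr R_{\mathbf z}(f)-t\|f\|_K^2,\qquad S_1=\sup_{f\in\mathscr H_K}F(f),\qquad S_2=\mathscr R_{\mathbf z}(f_\lambda).$$

The auxiliary penalty in $F$ is quadratic whatever the value of $p$. Comparing the minimizer in (1) with $f_\lambda$ and with $0$ gives

$$\mathscr R_{\mathbf z}(f_{\mathbf z,\lambda})\le S_2+\lambda\|f_\lambda\|_K^p,\qquad \lambda\|f_{\mathbf z,\lambda}\|_K^p\le M^2 .$$

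Since $F(f_{\mathbf z,\lambda})\le S_1$, it follows that

$$\tfrac14\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le S_1+S_2+\lambda\|f_\lambda\|_K^p+t\,(M^2/\lambda)^{2/p}.\tag{6}$$

## 4. Regularization Error

For $f_\lambda$ we take the standard spectral cutoff; other constructions from the eigenfunction expansion appear in [2, 8].

Let $\mu_i$ be the positive eigenvalues of $L_K$, with eigenfunctions $\phi_i\in\mathscr H_K$ that are orthonormal in $L^2_{\rho_X}$. The reproducing property gives $\langle h,L_Kg\rangle_K=\langle h,g\rangle_\rho$, so the functions $\sqrt{\mu_i}\,\phi_i$ are orthonormal in $\mathscr H_K$. With $g_i=\langle g_\rho,\phi_i\rangle_\rho$ and $\tau>0$, set

$$f_\lambda=\sum_{\mu_i>\tau}\mu_i^rg_i\phi_i,\qquad \omega(\tau)=\sum_{\mu_i\le\tau}g_i^2 .$$

Note that $\omega(\tau)\le A^2$ and that $\omega(\tau)\to0$ as $\tau\to0$.

**Proposition 4.** *If (4) holds with $r\le1/2$, then*

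$$\mathscr R(f_\lambda)\le\omega(\tau)\,\tau^{2r},\qquad\|f_\lambda\|_K^2\le A^2\tau^{2r-1}.\tag{7}$$

*Proof.* The left-hand sides equal $\sum_{\mu_i\le\tau}\mu_i^{2r}g_i^2$ and $\sum_{\mu_i>\tau}\mu_i^{2r-1}g_i^2$, respectively. □

## 5. Sample Error

We begin with the usual exponential moment estimate for a single function.

**Lemma 5.** *Assume (2). Let $B\ge M$, let $f$ be measurable with $|f|\le B$, and put $\eta=m/(32B^2)$. Then*

$$\mathbb E\,e^{\eta(\frac12\mathscr R(f)-\mathscr R_{\mathbf z}(f))}\le1,\qquad \mathbb E\,e^{\eta(\mathscr R_{\mathbf z}(f)-\frac32\mathscr R(f))}\le1.\tag{8}$$

*Proof.* The variable $\mathscr R_{\mathbf z}(f)$ is the mean of $m$ independent copies of

$$\ell=(f(x)-f_\rho(x))(f(x)+f_\rho(x)-2y).$$

We have $|\ell|\le8B^2$, $\mathbb E\ell=\mathscr R(f)$, and $\mathbb E\ell^2\le16B^2\mathscr R(f)$. Let $c=1/(32B^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

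$$\mathbb Ee^{\pm c\ell}\le1+c\left(\tfrac12\pm1\right)\mathscr R(f)\le e^{c(\frac12\pm1)\mathscr R(f)}.$$

Taking $m$th powers gives (8). □

The capacity condition enters only through the next lemma. Its proof is the classical volume comparison between eigenvalues and covering numbers; see [9].

**Lemma 6.** *Assume (3). Let $V\subset\mathscr H_K$ be a finite-dimensional subspace and $\nu$ a probability measure on $X$. Let $T$ be the symmetric operator on $V$ with $\langle Th,h\rangle_K=\int h^2d\nu$. Then*

$$\log\det(I+T/t)\le C_1t^{-s/2}\qquad\text{for all }t>0,\tag{9}$$

*where $C_1=c_se^s\int_0^\infty\log(1+v^{-2/s})\,dv<\infty$.*

*Proof.* By the law of large numbers, $T$ is a limit of the operators belonging to empirical measures. So we may suppose that $\nu=\frac1n\sum_{i=1}^n\delta_{u_i}$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $T$. Restricting to the span of the first $j$ eigenvectors, we see that the image of $B_1$ in $(\mathbb R^n,d_2)$ contains a $j$-dimensional ball of radius $\sqrt{\sigma_j}$. By comparison of $j$-dimensional volumes, at least $e^j$ balls of radius $\sqrt{\sigma_j}/e$ are needed to cover it. Thus (3) gives $j\le c_se^s\sigma_j^{-s/2}$, that is, $\sigma_j\le e^2(c_s/j)^{2/s}$. Therefore

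$$\sum_j\log\left(1+\frac{\sigma_j}t\right)\le\int_0^\infty\log\left(1+\frac{e^2(c_s/v)^{2/s}}{t}\right)dv=C_1t^{-s/2}.$$

The integral converges because $s<2$. □

We can now bound $S_1$. The idea is that a large value of $F$ at one point forces a large value of an integral whose expectation is controlled by Lemma 5.

**Proposition 7.** *Assume (2) and (3), and put $\eta=m/(32M^2)$. For every $t>0$,*

$$\mathbb E\,e^{\eta S_1}\le\exp(C_1t^{-s/2}).\tag{10}$$

*Proof.* Let $G(f)=\frac12\mathscr R(\pi(f))-\mathscr R_{\mathbf z}(f)-t\|f\|_K^2$. By (2), $\mathscr R_{\mathbf z}(\pi(f))\le\mathscr R_{\mathbf z}(f)$. So Lemma 5, applied to $\pi(f)$, gives for each fixed $f$

$$\mathbb E\,e^{\eta G(f)}\le e^{-\eta t\|f\|_K^2}.\tag{11}$$

Fix a finite-dimensional subspace $V\subset\mathscr H_K$ and a sample $\mathbf z$. Let $T$ be the operator of Lemma 6 for $\nu=\frac12(\rho_X+\frac1m\sum_i\delta_{x_i})$, and let $f,h\in V$. Since $\pi$ is 1-Lipschitz,

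$$\mathscr R(\pi(f))\le2\mathscr R(\pi(f\pm h))+2\|h\|_\rho^2 .$$

Applying the parallelogram law to the other two terms of $G$, we obtain

$$\begin{aligned}\frac{G(f+h)+G(f-h)}2&\ge F(f)-\frac12\|h\|_\rho^2-\frac1m\sum_{i=1}^mh(x_i)^2-t\|h\|_K^2\\&\ge F(f)-\langle(2T+tI)h,h\rangle_K .\end{aligned}\tag{12}$$

Let $dh$ be Lebesgue measure on $V$, and put $J=\int_Ve^{-\eta t\|h\|_K^2}dh$. This measure is invariant under $h\mapsto f\pm h$. By convexity of the exponential and (12),

$$\begin{aligned}\int_Ve^{\eta G(h)}dh&=\int_V\frac{e^{\eta G(f+h)}+e^{\eta G(f-h)}}2\,dh\\&\ge e^{\eta F(f)}\int_Ve^{-\eta\langle(2T+tI)h,h\rangle_K}dh\\&=e^{\eta F(f)}\,J\,\det(I+2T/t)^{-1/2}\\&\ge e^{\eta F(f)}\,J\,\exp(-C_1t^{-s/2}).\end{aligned}$$

The last step uses (9) at $t/2$ and $2^{s/2}\le2$.

The left-hand side does not depend on $f$, and its expectation is at most $J$ by (11) and Tonelli's theorem. Taking the supremum over $f\in V$ and then the expectation gives

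$$\mathbb E\exp\Big(\eta\sup_{f\in V}F(f)\Big)\le\exp(C_1t^{-s/2}).$$

Finally, let $V$ increase through a fixed sequence of subspaces with dense union. Since $F$ is continuous on $\mathscr H_K$, monotone convergence gives (10). □

*Remark 8.* Short arguments are known for related problems. Jun, Cutkosky, and Orabona [10] use online learning and a log-determinant to analyze a randomized variant of truncated kernel ridge regression. Mourtada, Vaškevičius, and Zhivotovskiy [11] analyze truncated linear least squares by a leave-one-out identity. Both bounds hold in expectation and use identities specific to the estimator. Flynn [12] proves a PAC-Bayesian bound for Gaussian process regression, in terms of a relative information gain, when the target lies in $\mathscr H_K$. Proposition 7 gives exponential tails for all $f\in\mathscr H_K$ at once, which is why it also covers the nonconvex case $p<1$.

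## 6. Total Error

*Proof of Theorem 2.* Put $\varepsilon_m=m^{-\theta}=\lambda^\xi$, and choose

$$t=\varepsilon_m\lambda^{2/p},\qquad\tau=\varepsilon_m^{1/(2r)}.$$

The identities $\frac1\theta=1+\frac s2+\frac s{p\xi}$ and $\frac1\xi=1+\frac{(1-2r)p}{4r}$ give

$$\frac{t^{-s/2}}m=\varepsilon_m,\qquad\lambda\tau^{(2r-1)p/2}=\varepsilon_m.\tag{13}$$

We also have $1/m\le\varepsilon_m$. By (10) and Markov's inequality, with confidence $1-\delta/2$,

$$S_1\le\frac{32M^2}m\left(C_1t^{-s/2}+\log\frac2\delta\right)\le32M^2\left(C_1+\log\frac2\delta\right)\varepsilon_m .$$

By (7) and (13), the last two terms of (6) sum to at most $(A^p+M^{4/p})\varepsilon_m$. Since $\log(2/\delta)>1$, it remains to bound $S_2$ by a constant times $\varepsilon_m\log(2/\delta)$ with confidence $1-\delta/2$.

*Case (a).* Here $\theta\le2r$, so $\tau\ge1/m$. Put $B^2=M^2+\kappa A^2\tau^{2r-1}$. Then $|f_\lambda|\le B$ by (7), and $B^2/m\le(M^2+\kappa A^2)\varepsilon_m$. The second inequality in (8) and Markov's inequality give, with confidence $1-\delta/2$,

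$$S_2\le\tfrac32A^2\varepsilon_m+32(M^2+\kappa A^2)\,\varepsilon_m\log\frac2\delta .$$

*Case (b).* With $h=f_\lambda-f_\rho$, we have

$$S_2=\frac1m\sum_{i=1}^mh(x_i)^2+\frac2m\sum_{i=1}^mh(x_i)(f_\rho(x_i)-y_i).$$

The summands of the second sum are independent and centered, with variance at most $M^2\|h\|_\rho^2$. Hence, by (7),

$$\mathbb E|S_2|\le\|h\|_\rho^2+\frac{2M\|h\|_\rho}{\sqrt m}\le2\|h\|_\rho^2+\frac{M^2}m\le\left(2\omega(\tau)+M^2m^{\theta-1}\right)\varepsilon_m.\tag{14}$$

The factor in parentheses tends to $0$ as $m\to\infty$. Choose $m_0$ so that it is at most $\delta/2$ for all $m\ge m_0$. For such $m$, Markov's inequality gives $S_2\le\varepsilon_m$ with confidence $1-\delta/2$. □

*Remark 9.* When $r<r_0$, the same proof gives two bounds valid for every $m$. First, (6), (10), Jensen's inequality, and (14) show that the expected error is $O(m^{-\theta})$. So (5) holds with $1/\delta$ in place of $\log(2/\delta)$. Second, we may take the larger cutoff $\tau=1/m$, which can only decrease $\|f_\lambda\|_K$. The argument of case (a) then gives (5) with $m^{-2r}$ in place of $m^{-\theta}$.

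*Remark 10.* We have kept the parameter $\lambda$ of [2] and do not claim that $\theta$ is optimal. Faster rates are obtained in [4] for $p\ge1$ under an additional interpolation inequality for the uniform norm. Penalties growing more slowly than the squared norm are studied in [13], and a recent framework that includes (1) for $p\ge1$ is given in [14].

## 7. A Counterexample

Inequality (32) of [2] bounds the uniform norm of the comparison function by $M$. It does so using an operator norm on $L^2_{\rho_X}$, which does not control uniform norms. In fact a good approximation of $f_\rho$ may be very large on a set of small measure, and one sample point in that set can spoil the estimator.

The harm done to truncated least squares by points of high leverage is known from [11]. Here we need one fixed distribution that satisfies (3) and (4) and shows this effect for infinitely many $m$ and all $\lambda$.

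*Proof of Theorem 3.* Since $r<r_0$, we have $2r<\theta<1$. Choose $a$, $\beta$, and $k$ with

$$2r<a<\theta,\qquad1-a<\beta<\frac a{2r}-a,\qquad k(1-2r)>1+\frac{8r}s.\tag{15}$$

Let $n$ range over the powers of $2$, starting so far out that $\sum_n(n^{-a}+n^{-k})<1$.

*The construction.* Take disjoint sets $X_n=U_n\cup\{b_n\}$, where $U_n$ has $2n$ points and $b_n\notin U_n$, and one further point $o$. Let $X$ be the one-point compactification of this countable discrete set. It is a compact metrizable space.

Spread mass $n^{-a}$ uniformly over $U_n$, give $b_n$ mass $n^{-k}$, and give $o$ the remaining mass. Let $y=f_\rho(x)$, where $f_\rho$ is the indicator of $\bigcup_nU_n$. Then (2) holds with $M=1$. Put

$$H_n=\sqrt{2n^{1-a}},\qquad\psi_n=\mathbf 1_{U_n}+H_n\mathbf 1_{\{b_n\}} .$$

Let $\mathscr D$ consist of $\mathbf 1_{\{o\}}$, the functions $n^{-\beta/2}\psi_n$, and the functions $n^{-2/s}\mathbf 1_{\{x\}}$ for $x\in X_n$. Define

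$$K(x,x')=\sum_{\chi\in\mathscr D}\chi(x)\chi(x').$$

This kernel is block diagonal, and its maximum on $X_n\times X_n$ tends to $0$ because $\beta>1-a$. Hence it is a Mercer kernel, with $\kappa\le3$. The unit ball of $\mathscr H_K$ consists of the sums $\sum_\chi c_\chi\chi$ with $\sum_\chi c_\chi^2\le1$. The operator $L_K$ is injective, because $\mathscr D$ contains a multiple of the indicator of each point of positive mass.

*Condition (3).* For $\varepsilon\ge2$, one ball suffices. Let $\varepsilon<2$. The members of $\mathscr D$ with $\|\chi\|_\infty>\varepsilon/2$ comprise $O(\log(4/\varepsilon))$ of the functions $n^{-\beta/2}\psi_n$ and $O(\varepsilon^{-s/2})$ multiples of indicators. Round their coefficients toward zero to multiples of $\varepsilon/4$, and discard all other terms.

Each term changes by at most $\varepsilon/2$, and at most two terms are nonzero at any point. We obtain an $\varepsilon$-net of $B_1$ in the uniform norm. The logarithm of its size is $O(\varepsilon^{-s/2}\log(1+8/\varepsilon))=O(\varepsilon^{-s})$, which proves (3).

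*Condition (4).* Let $h\in\mathscr H_K$ and $h_i=\langle h,\phi_i\rangle_\rho$. Bessel's inequality in $\mathscr H_K$ gives $\sum_ih_i^2/\mu_i\le\|h\|_K^2$. By Hölder's inequality,

$$\|L_K^{-r}h\|_\rho^2=\sum_ih_i^2\mu_i^{-2r}\le\|h\|_\rho^{2(1-2r)}\|h\|_K^{4r}.$$

We have $\|\psi_n\|_\rho^2\le3n^{-a}$, $\|\psi_n\|_K^2\le n^\beta$, and $\|\mathbf 1_{\{b_n\}}\|_K^2\le n^{4/s}$. Therefore

$$\|L_K^{-r}\psi_n\|_\rho^2\le3n^{2r\beta-a(1-2r)},\qquad\|L_K^{-r}(H_n\mathbf 1_{\{b_n\}})\|_\rho^2\le2n^{1+8r/s-k(1-2r)}.$$

Both exponents are negative by (15), and $n$ runs over powers of $2$. So the series $g_\rho=\sum_nL_K^{-r}(\psi_n-H_n\mathbf 1_{\{b_n\}})$ converges in $L^2_{\rho_X}$, and $L_K^rg_\rho=f_\rho$.

*The lower bound.* Take $m=n$. Let $E$ be the event that $x_1=b_n$ and that $x_i\in U_n$ for at most $H_n^2$ indices $i$. Given $x_1=b_n$, the expected number of such indices is at most $H_n^2/2$. By Markov's inequality, $E$ has probability at least $n^{-k}/2$.

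We claim that on $E$, for every $\lambda>0$, every minimizer $f$ of (1) is at most $1/2$ at the unsampled points of $U_n$. This is clear if $f=0$. Otherwise the objective is differentiable at $f$. Let $N_x$ be the number of occurrences of $x$ in the sample, and put $\zeta=\frac12mp\lambda\|f\|_K^{p-2}>0$. The first-order condition reads

$$f=\sum_x\alpha_xK_x,\qquad\zeta\alpha_x=N_x(f_\rho(x)-f(x)).$$

With $\gamma=n^{-4/s}$, the definition of $K$ gives, for $x\in X_n$,

$$f(x)=v\psi_n(x)+\gamma\alpha_x,\qquad\text{where }v=n^{-\beta}\sum_{x'\in X_n}\alpha_{x'}\psi_n(x').$$

Thus $\alpha_x=w_x(f_\rho(x)-v\psi_n(x))$, where $w_x=N_x/(\zeta+\gamma N_x)$. Substituting this into the formula for $v$ yields

$$v=\frac W{n^\beta+W+H_n^2w_{b_n}},\qquad W=\sum_{x\in U_n}w_x .$$

On $E$ we have $N_{b_n}\ge1$, so $w_x\le N_x/(\zeta+\gamma)\le N_xw_{b_n}$. Summing over $U_n$ gives $W\le H_n^2w_{b_n}$, and hence $v\le1/2$. At an unsampled point of $U_n$ we have $\alpha_x=0$ and $f(x)=v$. This proves the claim.

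At least half of the points of $U_n$ are unsampled, and $f_\rho=1$ there. So on $E$, simultaneously for all $\lambda>0$,

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\ge\tfrac18n^{-a}.$$

If (5) held with confidence $1-\delta$ for $\delta=n^{-k}/4$, it would hold for some sample in $E$. We would then have $n^{-a}/8\le Cn^{-\theta}\log(8n^k)$. Since $a<\theta$, this fails for large $n$. □

## References

[1] F. Cucker and S. Smale, "On the mathematical foundations of learning," *Bulletin of the American Mathematical Society*, vol. 39, no. 1, pp. 1–49, 2002.

[2] C. Wang and W. Nie, "Constructive analysis for least squares regression with generalized K-norm regularization," *Abstract and Applied Analysis*, vol. 2014, Article ID 458459, 7 pages, 2014.

[3] Q. Wu, Y. Ying, and D.-X. Zhou, "Multi-kernel regularized classifiers," *Journal of Complexity*, vol. 23, no. 1, pp. 108–134, 2007.

[4] I. Steinwart, D. Hush, and C. Scovel, "Optimal rates for regularized least squares regression," in *Proceedings of the 22nd Annual Conference on Learning Theory*, pp. 79–93, 2009.

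[5] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Pseudo-maximization and self-normalized processes," *Probability Surveys*, vol. 4, pp. 172–192, 2007.

[6] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Advances in Neural Information Processing Systems 15*, 2002.

[7] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *The Annals of Statistics*, vol. 39, no. 5, pp. 2766–2794, 2011.

[8] Q. W. Xiao and D.-X. Zhou, "Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer," *Taiwanese Journal of Mathematics*, vol. 14, pp. 1821–1836, 2010.

[9] B. Carl and I. Stephani, *Entropy, Compactness and the Approximation of Operators*, Cambridge University Press, 1990.

[10] K.-S. Jun, A. Cutkosky, and F. Orabona, "Kernel truncated randomized ridge regression: optimal rates and low noise acceleration," arXiv:1905.10680, 2019.

[11] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," arXiv:2102.12919, 2021.

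[12] H. Flynn, "Relative information gain and Gaussian process regression," arXiv:2510.04277, 2025.

[13] S. Mendelson and J. Neeman, "Regularization in kernel learning," *The Annals of Statistics*, vol. 38, no. 1, pp. 526–565, 2010.

[14] M. Schölpple, F. Liu, and I. Steinwart, "Self-regularized learning methods," arXiv:2603.17160, 2026.
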